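# Sharp Dimension Dependence for Linear MDPs with Heavy-Tailed Rewards: Minimax and Instance-Dependent Regret Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

For linear MDPs whose rewards have finite $(1+\epsilon)$-th moments, Huang et al. (2023) proved the regret bound $\tilde O(d\sqrt{H\mathcal U^*}K^{\frac1{1+\epsilon}}+d\sqrt{H\mathcal V^*K})$. We reduce the dimension factor and determine its correct order. With a bounded number of actions, i.i.d. initial states and $\epsilon<1$, the minimax regret for large $K$ is
$$\tilde\Theta\Big(d^{\frac{\epsilon(3+\epsilon)}{2(1+\epsilon)^2}}HK^{\frac1{1+\epsilon}}\Big).$$
The exponent of $d$ is below $1/2$ and above the tabular exponent $\epsilon/(1+\epsilon)$. We also give a polynomial-time algorithm that replaces $d$ by $\sqrt d$, up to logarithms of the number of actions, in both terms of the instance-dependent bound. For bounds of that form, $\sqrt d$ is necessary in the reward term even with two actions.

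## 1 Introduction

When rewards have infinite variance, learning their means is the dominant cost of reinforcement learning (RL). Huang et al. (2023) quantified this cost in linear MDPs. Their main theorem (Theorem 5.2) has a reward term of order $dHK^{1/(1+\epsilon)}$ in the worst case.

Their accompanying lower bound is built from the bandit instance of Shao et al. (2018). Tajdini et al. (2025) observed that the moment of that instance grows with $d$. The instance also has exponentially many actions, whereas the algorithm of Huang et al. enumerates the action set. This leaves the following question.

> *How does the cost of heavy-tailed rewards in a linear MDP depend on the feature dimension?*

The answer depends on the kind of guarantee. Write $p=1+\epsilon$ and $q=p/\epsilon$, let $A$ be the number of actions, and put
$$\mathsf e=\frac1q\Big(\frac32-\frac1q\Big)=\frac{\epsilon(3+\epsilon)}{2(1+\epsilon)^2}.$$

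- **Minimax regret.** We prove an upper bound with leading term $\sqrt A\,d^{\mathsf e}HK^{1/p}$, using only $p$-th moments (Theorem 5.1). A two-action lower bound matches it (Theorem 5.2). At $\epsilon=1/2$, for example, $d$ becomes $d^{7/18}$.
- **Instance-dependent regret.** Under the moment assumptions of Huang et al., we improve both of their leading terms in polynomial time (Theorem 6.1).
- **A separation.** An instance-dependent bound cannot have the factor $d^{\mathsf e}$. It must pay $\sqrt d$ (Theorem 6.3).

| Result | Leading terms, up to logarithms | Polynomial time? | Initial states |
|---|---|---|---|
| Huang et al. (2023) | $d\sqrt{H\mathcal U^*}K^{1/p}+d\sqrt{H\mathcal V^*K}$ | Yes | arbitrary |
| Theorem 6.1 | $\sqrt d\,H^{1/q}(\mathcal M^*K)^{1/p}+\sqrt{dH\mathcal V^*K}$ | Yes | any fixed sequence |
| Theorem 5.1 | $\sqrt A\,d^{\mathsf e}HK^{1/p}$ | No | i.i.d. |
| Theorem 5.2 (lower bound) | $d^{\mathsf e}HK^{1/p}$ | – | one state |

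*Table 1: The quantities are defined in Section 3. Always $H^{1/q}(\mathcal M^*)^{1/p}\le\sqrt{H\mathcal U^*}$.*

**Road Map.** Sections 2 and 3 give related work and the setting. Section 4 presents the main estimation tool. Sections 5 and 6 state the regret bounds. The proofs are in the appendices.

**Notations.** We write $y_{[a,b]}$ for projection onto $[a,b]$, and $[y]_\tau=y_{[-\tau,\tau]}$. A state-action pair is $x=(s,a)$. The symbols $\tilde O$ and $\lesssim$ hide logarithmic factors. Auxiliary symbols are local to each section and its appendix.

## 2 Related Work

**Linear MDPs.** Jin et al. (2020) introduced LSVI-UCB. Agarwal et al. (2023) and He et al. (2023) reached $\tilde O(d\sqrt{H^3K})$. Li and Sun (2023) and Zhao et al. (2026) give variance-dependent bounds, which are also linear in $d$. Section 6 borrows the weights based on optimistic and pessimistic values from He et al., and the regression of moments from Huang et al.

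**Heavy-tailed rewards.** Bubeck et al. (2013) treat multi-armed bandits, and Zhuang and Sui (2021) treat tabular MDPs. For finite-armed linear bandits, Xue et al. (2020) obtain $\tilde O(\sqrt d\,T^{1/p})$ from a median of regressions and the sample splitting of Auer (2002). Section 6 uses both ideas. Tajdini et al. (2025) obtain $\tilde O(\sqrt d\,(\log A)^{1/q}T^{1/p})$ for a fixed arm set.

**Coverage and testing.** Section 5 uses policy elimination (Wagenmaker and Jamieson, 2022) and coverability (Xie et al., 2023; Amortila et al., 2024). That a norm is cheaper to estimate than a vector is classical; Kong et al. (2020) use this fact in contextual bandits. Our lower bounds use the rare rewards of Bubeck et al. and the incoherent vectors of DeVore (2007).

## 3 Preliminaries

**Definition 3.1.** A linear MDP has known features $\|\phi(x)\|\le1$, mean rewards $r_h=\langle\phi,\theta_h\rangle\ge0$ with $\|\theta_h\|\le B$, and transitions $P_h(\cdot|x)=\langle\phi(x),\mu_h(\cdot)\rangle$ for $h<H$. The vector $w_h[f]=\int f\,d\mu_h$ satisfies $\|w_h[f]\|\le\sqrt d\|f\|_\infty$. The law of the reward $R_h$ depends only on $(h,x)$, and the reward is independent of the next state.

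Write $T_hf=r_h+P_hf$ and $\mathbb V_hf=P_hf^2-(P_hf)^2$. The regret is $\mathrm{Regret}(K)=\sum_k(V_1^*-V_1^{\pi^k})(s_{k,1})$, and $K,A\ge2$.

**Assumption 3.2 (Section 5).** Initial states are i.i.d. from an unknown law, and $\mathbb E[|R_h|^p\mid x]\le1$.

After rescaling, this covers means in $[0,1]$ with constant central moments, which is the worst-case setting of Huang et al.

**Assumption 3.3 (Section 6).** The initial states are fixed in advance, $\Lambda:=\log_2A\le d$, $V_h^*\le\mathcal H$, and $\mathrm{Var}_\pi(\sum_hr_h)\le\mathcal V$ for every policy and initial state. With $\varepsilon_h=R_h-r_h$, one of the following holds.

- **(K)** A function $\nu_h(x)\le\nu_R$ with $\mathbb E[|\varepsilon_h|^p\mid x]\le\nu_h^p(x)$ is known.
- **(E)** As in Huang et al., $\nu_h^p(x):=\mathbb E[|\varepsilon_h|^p\mid x]=\langle\phi(x),\psi_h\rangle\le\nu_R^p$ for an unknown $\psi_h$ with $\|\psi_h\|\le W$. For some $p'\in(1,2]$, the $p'$-th central moment of $|\varepsilon_h|^p$ is at most $\nu_{R^\epsilon}^{p'}$.

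Put $p_0=\min\{p,p'\}$ and $\varsigma=1+(B+\nu_R)/\mathcal H+(W+\nu_{R^\epsilon})/\mathcal H^p$. In case (K), take $p_0=p$ and $W=\nu_{R^\epsilon}=0$. Define
$$\mathcal M^*=\frac1K\sum_{k,h}\mathbb E_{\pi^k}\nu_h^p,\qquad \mathcal U^*=\frac1K\sum_{k,h}\mathbb E_{\pi^k}\nu_h^2,\qquad \mathcal V_0^*=\frac1K\sum_{k,h}\mathbb E_{\pi^k}\mathbb V_hV^*_{h+1},$$
and $\mathcal V^*=\min\{\mathcal V_0^*,\mathcal V\}$.

## 4 Quadratic Error Estimation

The tool behind the exponent $\mathsf e$ measures the error of a given estimate without correcting it. For a sample size $n$, put
$$\gamma=d^{2/q},\quad \varkappa=d/\gamma,\quad \tau_1^p=\frac n{d\sqrt\varkappa},\quad \tau_2^p=\frac n{\sqrt\varkappa},\quad \Delta=\Big(\frac{d\sqrt\varkappa}n\Big)^{1/q}=d^{\mathsf e}n^{-1/q}.$$

**Definition 4.1.** A *batch* consists of fixed $u_1,\dots,u_n\in\mathbb R^d$ and independent responses with $\mathbb Ey_i=\langle u_i,\vartheta\rangle$ and $\mathbb E|y_i|^p\le1$. Let $\Omega\succeq0$ be known, with $\gamma\|\vartheta\|_\Omega^2\le\Delta^2$. We require $\hat\Sigma:=\Omega+\frac1n\sum u_iu_i^\top\succeq I/2$. The batch *covers* a matrix $S\succeq0$ if some $w\in[0,d]^n$ satisfies
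$$\frac1n\sum w_i\le2,\qquad \hat S:=\frac1n\sum w_iu_iu_i^\top\succeq S-I/2.$$

Define
$$\hat\vartheta=\hat\Sigma^{-1}\frac1n\sum u_i[y_i]_{\tau_1},\qquad \hat\vartheta_S=(\hat S+\gamma\hat\Sigma)^{-1}\frac1n\sum u_i\big(w_i[y_i]_{\tau_1}+\gamma[y_i]_{\tau_2}\big).$$

**Theorem 4.2.** (i) $\mathbb E\|\hat\vartheta-\vartheta\|^2\le10\Delta^2$.

(ii) Let two independent batches cover $S$, with $\operatorname{tr}S\le d$. For a fixed $v$, put $e=\|v-\vartheta\|_S^2$ and $\hat e=(\hat\vartheta_S-v)^\top S(\hat\vartheta'_S-v)$. There is an absolute constant $C_0$ such that, with probability at least $3/4$,
$$|\hat e-e|\le e/2+C_0\Delta^2.\tag{1}$$

*Proof.* See Appendix A. ∎

## 5 Minimax Regret

### 5.1 Algorithm Description

The algorithm fits several reward estimates. For each pair $z$, it tests whether the current estimate is accurate on the successors of $z$. Pairs that pass keep that estimate, and the next design concentrates on the others.

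Let $\iota$ be an odd integer of order $c\log(2dHKA(1+B)/\delta)$, where $c$ is a large absolute constant. Put
$$\lambda=(dK(1+B))^{-2},\qquad \xi=(dH)^{3/2}\iota^2/\sqrt n,\qquad T=1/(16d\xi).$$
Treat the initial law as a transition from a single pair at step $0$, with a fixed unit feature. Let $\Pi_1$ consist of the greedy policies whose $H$ weight vectors lie in a $1/(2HK)$-net of the ball of radius $B+H\sqrt d$. Since $Q_h^*$ is linear, $\Pi_1$ contains a $1/K$-optimal policy. Also $\log|\Pi_1|\le dH\iota$.

**Surrogate dynamics.** Each phase builds a linear transition model $\tilde P$ (Lemma B.1), with expectation $\tilde{\mathbb E}$. By Lemma E.1, some measure $\bar\mu_h$ of mass at most $d$ dominates every $\tilde P_{h-1}(\cdot|z)$. Let $\mathfrak m_h$ be $\bar\mu_h$ times counting measure on actions, and let $\mathfrak m_0$ be a unit mass.

**Choice of design.** Let $\Pi$ be the surviving policies and $J_h$ the pending pairs at step $h$. For a mixture $\alpha$ on $\Pi$, let $\rho_h(s,a)$ be its surrogate occupancy density with respect to $\mathfrak m_h$, and let $\rho_h(s)=\sum_a\rho_h(s,a)$. For matrices $M_h\succeq\lambda I$, put
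$$\chi_h=\min\{1,\sqrt T/\|\phi\|_{M_h^{-1}}\},\qquad u_h=\chi_hM_h^{-1/2}\phi,$$
$$t_h(s,a)=1+\frac{\|u_h\|^2}d+\frac1{\rho_h(s,a)}\Big(\frac{\rho_h(s)+1/d}A+\frac{\mathbf 1_{J_h}(s,a)}{\mathfrak m_h(J_h)}\Big).$$
Here $t_0=1$, $t_h=\infty$ where $\rho_h(s,a)=0$, and the last fraction is omitted if $\mathfrak m_h(J_h)=0$. Lemma B.2 provides $\alpha$ and $M_h$ with
$$M_h=\lambda I+\tilde{\mathbb E}_\alpha[\chi_h^2\phi\phi^\top(x_h)],\qquad \max_{\pi\in\Pi}\tilde{\mathbb E}_\pi\sum_{h=1}^Ht_h\le10H.\tag{2}$$
For a pair $z$ at step $h-1$, define
$$\beta_z(ds,a)=\frac{\tilde P_{h-1}(ds|z)}{A\,t_h(s,a)},\qquad S_z=\int u_hu_h^\top\,d\beta_z.$$

**Algorithm 1.** Start with $\Pi=\Pi_1$. For $n=2,4,8,\dots$, until $K$ episodes are used:

1. Build the surrogate from $n$ episodes. If $T<1$, go to the next phase.
2. Let $J_0,\dots,J_{H-1}$ contain all pairs, and let $J_H=\emptyset$. Repeat for $\iota$ rounds:
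   - Choose a design satisfying (2). Collect $2\iota+1$ batches of $n$ episodes, drawing policies independently from $\alpha$.
   - At step $h$, use covariates $u_h$, responses $\chi_hR_h$ and $\Omega=\lambda M_h^{-1}$. The parameter is $\vartheta_h=M_h^{1/2}\theta_h$. Compute $\hat\vartheta_h$ from the first batch.
   - For $z\in J_{h-1}$, let $\hat e(z)$ be the median of $\iota$ copies of $\hat e$, computed from the other batches with $S=S_z$ and $v=\hat\vartheta_h$. Use arbitrary values if a batch violates Definition 4.1.
   - If $\hat e(z)\le(C_0+60)\Delta^2t_{h-1}(z)$, *release* $z$ from $J_{h-1}$ and set $\hat r_h(z,x)=\langle u_h(x),\hat\vartheta_h\rangle_{[0,1]}$.
3. Set $\hat r_h(z,\cdot)=0$ for unreleased $z$, and $\hat V(\pi)=\tilde{\mathbb E}_\pi\sum_h\hat r_h(x_{h-1},x_h)$.
4. Keep the policies within $2\varepsilon_n$ of $\max_\Pi\hat V$, where $\varepsilon_n=\iota^2H(\sqrt A\,\Delta+(d^2+B)\xi)$.

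### 5.2 Regret Bound

**Theorem 5.1.** Under Assumption 3.2, with probability at least $1-\delta$, Algorithm 1 satisfies
$$\mathrm{Regret}(K)=\tilde O\Big(\sqrt A\,d^{\mathsf e}HK^{1/p}+(d^2+B)d^{3/2}H^{5/2}\sqrt K\Big).$$

*Proof.* Each round halves the expected measure of the pending pairs. See Appendix B. ∎

For $\epsilon<1$ the first term dominates as $K\to\infty$. For bounded $A$ it is optimal up to logarithms.

**Theorem 5.2.** Let $\epsilon\in(0,1)$, $d\ge d_0(\epsilon)$, $H\ge\log_2d$ and $K\ge K_0(d,\epsilon)$. For every algorithm there is a linear MDP satisfying Assumption 3.2, with $A=2$, $B=1$ and a single initial state, on which
$$\mathbb E\,\mathrm{Regret}(K)\ge c_\epsilon\,d^{\mathsf e}HK^{1/p}/\log d.$$

*Proof.* The best of $\Theta(d)$ branches stays hidden until two informative rewards occur in the same context. See Appendix D.1. ∎

## 6 Instance-Dependent Regret

### 6.1 Algorithm Description

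Rescale so that $\mathcal H=1$. Let $\iota=c\log(2dHK\varsigma/\delta)$ and $L=\lceil\log_2K\rceil$, and let $m$ be the least odd integer above $\Lambda\iota$. Put
$$\lambda=(B+2\sqrt d)^{-2},\quad \Gamma=\varsigma d^3\iota^5,\quad C_\ell=16+3(L-\ell),$$
$$\beta=\varsigma d\iota^2K^{\frac1p-\frac12},\qquad \beta'=\varsigma^2d^2\iota^4K^{\frac1{p_0}-\frac12}.$$

Each episode independently receives a level $\ell\in[L]$ and a group $g\in\{0,\dots,m\}$. The label $(\ell,g)$ has probability $\alpha_\ell=2^{\ell-1}/((2^L-1)(m+1))$. Group $0$ is the *control* group. The other groups are *held out*, and only higher levels use them.

All objects below carry indices $\ell,k,h$, which we often omit. Let $I^{\ell,g}$ be the episodes before $k$ with label $(\ell,g)$. A subscript $i$ on a scalar or a feature means its value in episode $i$ at the visited pair. We write $s_i'$ for the next state. Define
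$$G=I+\sum_{I^{\ell,0}}\phi_i\phi_i^\top,\qquad \Sigma^{\ell,g}=\lambda I+\sum_{I^{\ell,g}}\sigma_i^{-2}\phi_i\phi_i^\top,$$
$$u=\|\phi\|_{G^{-1}},\qquad b^\ell=\iota\|\phi\|_{(\Sigma^{\ell,0})^{-1}}+1/K,\qquad \bar b^\ell=\min_{j\le\ell}b^j.$$
An empty minimum is $\infty$.

**Estimation from control data.** Write $\mathrm{reg}(Y_i)=\phi^\top G^{-1}\sum_{I^{\ell,0}}\phi_iY_i$. Put $\hat Pf=\mathrm{reg}(f(s_i'))$ and $\hat r=\mathrm{reg}([R_i]_{\varsigma K^{1/p-1/2}/u_i})$. In case (K), let $\hat\nu=\nu$. In case (E), let $Y_i=|R_i-(\hat r_i)_{[0,1]}|^p$ and
$$\hat\nu^p=\Big(\mathrm{reg}\big([Y_i]_{2\varsigma^2K^{1/p_0-1/2}/u_i}\big)+\beta'u\Big)_{[0,\nu_R^p]}.$$

**Estimation from held-out data.**
$$\hat T^jf=\operatorname*{median}_{1\le g\le m}\ \phi^\top(\Sigma^{j,g})^{-1}\sum_{I^{j,g}}\sigma_i^{-2}\phi_i\,(R_i+f(s'_i)).$$

**Value iteration.** Starting from zero at step $H+1$, put
$$Q_h^\ell=\Big(\min\big\{\hat r+\hat PV_{h+1}^\ell+\beta u,\ \min_{j<\ell}(\hat T^jV_{h+1}^\ell+b^j)\big\}+C_\ell\bar b^\ell\Big)_{[0,2]},$$
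$$\check Q_h^\ell=(\hat r+\hat P\check V_{h+1}^\ell-\beta u)_{[0,1]}.$$
Let $V_h^\ell$ and $\check V_h^\ell$ be their maxima over actions.

**Weights.** With $V=V^\ell_{h+1}$ and $\check V=\check V_{h+1}^\ell$, put
$$N=\varsigma^p+\sum_{I^{\ell,0}}\hat\nu_i^p,\quad D=(\hat PV-\hat P\check V)_++\beta u,\quad \hat v=\big(\hat P\check V^2-(\hat P\check V)_{[0,1]}^2\big)_+,$$
$$\sigma^2=\hat\nu^p(\iota N)^{2/p-1}+\hat v+\Gamma(D+b^\ell).$$

**Algorithm 2.** In episode $k$, draw a label $(\ell,g)$, play the policy $\pi_k^\ell$ that is greedy for $Q^\ell$, and store the samples with their weights.

### 6.2 Computational Complexity

An episode evaluates these closed-form expressions for $A$ actions at no more than $KH$ states. The total time is polynomial in $d,H,K,A$ and $\iota$.

### 6.3 Regret Bound

**Theorem 6.1.** Under Assumption 3.3, with probability at least $1-\delta$, Algorithm 2 has regret
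$$\tilde O\Big(\sqrt d\,(\Lambda H)^{1/q}(\mathcal M^*K)^{1/p}+\sqrt{d\Lambda H\mathcal V^*K}+\Lambda\varsigma^2d^3H^2\mathcal H\,\big(K^{\frac1{pp_0}}+d\big)\Big).$$

*Proof.* See Appendix C. ∎

**Remark 6.2.** Jensen's inequality gives $H^{1/q}(\mathcal M^*)^{1/p}\le\sqrt{H\mathcal U^*}$. So for polynomial $A$, both leading terms of Huang et al. improve by at least $\sqrt d$, up to logarithms. The exponent $1/(pp_0)$ is below $1/p$. It is also at most their remainder exponent $\frac1{pp'}+\frac1p-\frac12$. We do not claim a smaller prefactor in the remainder.

**Theorem 6.3.** Fix $\epsilon\in(0,1)$, $d\ge d_0(\epsilon)$ and $0\le a<1/p$. Consider case (K) with $A=2$, $H=\mathcal H=B=1$ and $\nu_R=2$. Suppose an algorithm satisfies
$$\mathbb E\,\mathrm{Regret}(K)\le D_0\,(K\,\mathbb E\mathcal M^*)^{1/p}+O(K^a)$$
as $K\to\infty$, uniformly over these instances. Then $D_0\ge c_\epsilon\sqrt d$.

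*Proof.* See Appendix D.2. ∎

## 7 Conclusion

With few actions, the sharp dimension factor in the reward term is $d^{\mathsf e}$ for minimax regret and $\sqrt d$ for instance-dependent regret. Three questions remain open: a polynomial-time algorithm attaining $d^{\mathsf e}$, the optimal dependence on $A$, and the rate for adaptively chosen initial states.

---

In the appendices, the constant $c$ is large enough that $\iota$ exceeds any fixed multiple of the logarithms arising from nets, potentials and union bounds. The events said to hold with high probability (w.h.p.) then have total failure probability at most $\delta$.

## A Proof of Theorem 4.2

Clipping at $\tau$ changes the mean of $y_i$ by at most $\tau^{1-p}$ and leaves second moment at most $\tau^{2-p}$. The parameters satisfy
$$\tau_1^{1-p}=\sqrt\gamma\,\tau_2^{1-p}=\Delta,\qquad \frac{d\tau_1^{2-p}}n=\frac{\gamma\tau_2^{2-p}}n=\frac{\Delta^2}{\sqrt\varkappa}.$$

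**(i)** In the $\hat\Sigma$-norm, the bias is at most $\tau_1^{1-p}+\|\vartheta\|_\Omega\le2\Delta$. The variance in that norm is at most $d\tau_1^{2-p}/n\le\Delta^2$. Now use $\hat\Sigma\succeq I/2$.

**(ii)** Let $G=\hat S+\gamma\hat\Sigma$. Then $G\succeq S$ and $G\succeq\gamma I/2$. If $b_{1i},b_{2i}$ are the two clipping biases, then
$$G(\mathbb E\hat\vartheta_S-\vartheta)=\frac1n\sum u_i(w_ib_{1i}+\gamma b_{2i})-\gamma\Omega\vartheta.$$
Pair this with a vector of unit $G$-norm and apply Cauchy–Schwarz to each of the three terms. This gives
$$\|\mathbb E\hat\vartheta_S-\vartheta\|_G\le\sqrt2\,\tau_1^{1-p}+\sqrt\gamma\,\tau_2^{1-p}+\sqrt\gamma\|\vartheta\|_\Omega\le4\Delta.$$
Since $w_i^2\le dw_i$,
$$\mathrm{Cov}(\hat\vartheta_S)\preceq\frac2nG^{-1}\big(d\tau_1^{2-p}\hat S+\gamma^2\tau_2^{2-p}\hat\Sigma\big)G^{-1}=\frac{2\Delta^2}{\sqrt\varkappa}G^{-1}.$$

Write $S^{1/2}(\hat\vartheta_S-v)=F+b+\zeta$, where $F=S^{1/2}(\vartheta-v)$, $\|b\|\le4\Delta$ and $\mathbb E\zeta=0$. The covariance of $\zeta$ has operator norm at most $2\Delta^2/\sqrt\varkappa$. Its trace is at most $4\Delta^2\sqrt\varkappa$, because $\operatorname{tr}(SG^{-1})\le2\varkappa$. The same bounds hold for the second batch. By independence, $\mathbb E\langle\zeta,\zeta'\rangle^2\le8\Delta^4$.

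Since $e=\|F\|^2$,
$$\hat e-e=\langle F,b+b'\rangle+\langle b,b'\rangle+\langle F+b,\zeta'\rangle+\langle F+b',\zeta\rangle+\langle\zeta,\zeta'\rangle.$$
Each term has $L^2$ norm $O(\Delta\sqrt e+\Delta^2)$. Chebyshev's inequality and AM–GM give (1). ∎

## B Proof of Theorem 5.1

### B.1 The Surrogate and the Design

Let $\mathcal G$ consist of the linear functions of $\phi$ with coefficient norm at most $1$, together with the functions
$$\tfrac12(z_0+v^\top Zv)_+,\qquad v=\frac{U\phi}{\max\{1,\|U\phi\|\}},\qquad |z_0|\le1,\ \|Z\|_F\le1,\ \|U\|\le\lambda^{-1/2}.$$
These are bounded by $1$ and Lipschitz in $O(d^2)$ parameters.

**Lemma B.1.** Using $n$ episodes with policies in $\Pi$, one can find linear transitions $\tilde P$ such that, w.h.p.,
$$|\tilde{\mathbb E}_\pi g(\phi(x_h))-\mathbb E_\pi g(\phi(x_h))|\le\xi\qquad\text{for all }\pi\in\Pi,\ g\in\mathcal G,\ h\in[H].$$

*Proof.* Let $\mathcal F$ consist of the functions $g(\phi(s,\pi_h(s)))$ and $\langle\phi(s,\pi_h(s)),w\rangle_{[-1,1]}$, for $\pi\in\Pi$, $g\in\mathcal G$ and $\|w\|\le\sqrt d$. In every linear model, $\mathcal F$ contains the value functions of $\pi$ for a payoff $g$ received at a single step. Its log covering number is at most $(d^2+dH)\iota$.

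Lemma E.2(b) gives ridge confidence ellipsoids for all $w_h[f]$, $f\in\mathcal F$, with radius $\beta_0=O(d\sqrt{H\iota})$. Keep the linear models that have satisfied all these constraints so far. W.h.p. the true model is kept.

Let $\mathrm{diam}_k(\pi)$ be the supremum, over $g$, $h$ and pairs of kept models, of their disagreement about $\mathbb E_\pi g(\phi(x_h))$. In episode $k$, play a policy maximizing it. Telescoping a kept model's value functions along the true dynamics gives
$$\mathrm{diam}_k(\pi)\le4\beta_0\,\mathbb E_\pi\sum_{h=0}^{H-1}\|\phi(x_h)\|_{G_{k,h}^{-1}},$$
where $G_{k,h}$ is the ridge Gram matrix. By Lemma E.2(a,c), the played diameters sum to $O(\beta_0H\sqrt{nd\iota})$. The largest diameter is nonincreasing in $k$, so its final value is at most $\xi$. Output any kept model. ∎

**Lemma B.2.** A design satisfying (2) exists.

*Proof.* Consider the compact convex set of $(\alpha,M_1,\dots,M_H)$ with $\alpha(\pi)\ge1/(2|\Pi|)$ and $\lambda I\preceq M_h\preceq(1+\lambda)I$. On this set, the occupancy density of each $\pi$ is at most $2|\Pi|\rho_h$. Dominated convergence shows that $\Phi(\pi)=\tilde{\mathbb E}_\pi\sum_ht_h$ is continuous in $(\alpha,M)$.

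Map $M_h$ to $\lambda I+\tilde{\mathbb E}_\alpha[\chi_h^2\phi\phi^\top]$. Map $\alpha$ to the set of mixtures $\frac12\mathrm{Unif}(\Pi)+\frac12\alpha'$, where $\alpha'$ is supported on the maximizers of $\Phi$. Kakutani's theorem gives a fixed point.

At the fixed point, $\tilde{\mathbb E}_\alpha u_hu_h^\top=I-\lambda M_h^{-1}$. Since $\mathfrak m_h$ has mass at most $dA$, we get $\tilde{\mathbb E}_\alpha t_h\le1+1+2+1$. Hence $\frac12\max\Phi\le\sum_\pi\alpha(\pi)\Phi(\pi)\le5H$. ∎

### B.2 Real Batches Cover Every $S_z$

The density of $\tilde P_{h-1}(\cdot|z)$ with respect to $\bar\mu_h$ is at most $1$. Its average over $z$ under $\alpha$ is $\rho_h(s)$. The definition of $t_h$ therefore gives three properties:

- $\beta_z$ has mass at most $1$ and density at most $d\rho_h(s,a)$;
- $\operatorname{tr}S_z\le d$;
- $\int S_z\,\rho_{h-1}(z)\,d\mathfrak m_{h-1}(z)\preceq\tilde{\mathbb E}_\alpha u_hu_h^\top\preceq I$.

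Call a batch *typical* if its empirical means of all $g\in\mathcal G$, at all steps, are within $2\xi$ of their surrogate means. By Lemma B.1, Hoeffding's inequality and a net, all batches are typical w.h.p. Typicality depends only on the visited pairs. Given those pairs, the rewards are independent.

Fix a typical batch and let $v=u_h/\sqrt T$. This is the vector in the definition of $\mathcal G$ with $U=(TM_h)^{-1/2}$. Writing $v^\top Zv$ as a difference of positive parts gives $\|\hat\Sigma-I\|_F\le8T\xi\le1/2$. Also $\gamma\|\vartheta_h\|_\Omega^2\le d\lambda B^2\le\Delta^2$.

Now consider the convex set
$$\mathcal Z=\Big\{\frac1n\sum w_i\,(1,v_iv_i^\top):w\in[0,d]^n\Big\}.$$
Its support function in a unit direction $(z_0,Z)$ is
$$\frac dn\sum_i(z_0+v_i^\top Zv_i)_+\ge d\,\tilde{\mathbb E}_\alpha(z_0+v^\top Zv)_+-4d\xi\ge\int(z_0+v^\top Zv)\,d\beta_z-4d\xi.$$
By separation, $\int(1,vv^\top)\,d\beta_z$ is within distance $4d\xi=1/(4T)$ of $\mathcal Z$. The weights of a nearest point satisfy $\frac1n\sum w_i\le2$ and $\|\hat S-S_z\|\le1/4$. So the batch covers $S_z$.

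### B.3 The Pending Set Shrinks

Let $e(z)=\|\hat\vartheta_h-\vartheta_h\|_{S_z}^2$. Call $z$ *misjudged* if (1) fails for $\hat e(z)$. Given typical batches, Theorem 4.2(ii) and Hoeffding's inequality show that each $z$ is misjudged with probability at most $\exp(-\iota/8)$. By Fubini's theorem and Markov's inequality, w.h.p. the misjudged set has $\mathfrak m_{h-1}$-measure at most $1/K$ in every round.

If $z$ is judged correctly and is not released, then $e(z)\ge40\Delta^2t_{h-1}(z)$. Let $J$ and $J'$ be the pending sets before and after the round, and assume $\mathfrak m_{h-1}(J)>0$. On $J'$ we have $\mathfrak m_{h-1}(J)\rho_{h-1}t_{h-1}\ge1$. Hence the correctly judged part of $J'$ has measure at most
$$\mathfrak m_{h-1}(J)\int\frac{e(z)}{40\Delta^2}\,\rho_{h-1}\,d\mathfrak m_{h-1}\le\mathfrak m_{h-1}(J)\frac{\|\hat\vartheta_h-\vartheta_h\|^2}{40\Delta^2}.$$
By Theorem 4.2(i), this contributes at most $\mathfrak m_{h-1}(J)/4$ in expectation. Misjudged pairs and atypical batches contribute less than the same amount. So the conditional expectation of $\mathfrak m_{h-1}(J')$ is at most $\mathfrak m_{h-1}(J)/2$.

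After $\iota$ rounds the expected pending measure is at most $dA2^{-\iota}$. It is therefore at most $1/K$ w.h.p.

### B.4 Regret Analysis

Fix $\pi\in\Pi$ and a round. Let $E_h$ be the event that $x_{h-1}$ is released in this round and judged correctly. On $E_h$ we have $e(x_{h-1})=O(\Delta^2t_{h-1}(x_{h-1}))$.

Put $f_h=\langle u_h,\hat\vartheta_h-\vartheta_h\rangle$. Summing over actions gives $\tilde{\mathbb E}_\pi[f_h^2/t_h\mid x_{h-1}=z]\le A\,e(z)$. By Cauchy–Schwarz and (2),
$$\tilde{\mathbb E}_\pi\sum_h\mathbf 1_{E_h}|f_h|\le\sqrt{10H}\Big(A\,\tilde{\mathbb E}_\pi\sum_h\mathbf 1_{E_h}e(x_{h-1})\Big)^{1/2}=O(H\sqrt A\,\Delta).$$

Three further errors remain.

- **Shrinking.** We have $\langle u_h,\vartheta_h\rangle=\chi_hr_h$, and $\chi_h<1$ forces $t_h\ge T/d$. This costs at most $10dH/T=160d^2H\xi$ per round.
- **Misjudged and unreleased pairs.** Occupancy densities are at most $1$, so these cost $O(\iota H/K)$ in total.
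- **The surrogate.** Replacing $\tilde{\mathbb E}_\pi\sum_hr_h$ by the true value costs at most $HB\xi$, by Lemma B.1.

Summing over the $\iota$ rounds gives $|\hat V(\pi)-\mathbb E_\pi\sum_hr_h|\le\varepsilon_n$ for all $\pi\in\Pi$. So the best policy of $\Pi_1$ survives, and every survivor is $(4\varepsilon_n+1/K)$-optimal. If $T<1$, then $\varepsilon_n\ge H$ and the same conclusion is trivial.

The next phase uses $O(\iota^2n)$ episodes, all with surviving policies. Thus the sum of the played policies' expected gaps is $\tilde O(H+\sum_{n=2^j\le K}n\varepsilon_n)$, which is the stated bound. By Azuma's inequality, the randomness of the initial states adds $O(H\sqrt{K\iota})$. ∎

## C Proof of Theorem 6.1

### C.1 High-Probability Events

Put $w=\|\phi\|_{(\Sigma^{\ell,0})^{-1}}/\sigma$ and $y=\hat\nu^p/N\le1$. The definition of $\sigma$ gives
$$\sigma^2\ge1/K,\qquad w/\sigma\le1/\Gamma,\qquad w^2\le\bar w^2:=2\varsigma\sqrt d/\Gamma.\tag{3}$$
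For a level-$\ell$ quantity $X$, write
$$\mathsf S_h[X]=\alpha_\ell\sum_k\mathbb E_{\pi_k^\ell}X_{k,h}(x_h),\qquad \mathsf S=\sum_h\mathsf S_h.$$
Policies and weights do not depend on the current group. So $\mathsf S_h[X]$ is the sum of conditional means of the realized sum of $X$ over any one group.

**Lemma C.1.** W.h.p., for all $\ell,g,h$, both $\mathsf S_h[X]$ and $\sum_{I^{\ell,g}}X_i$ are at most $d\iota$ for $X\in\{u^2,w^2\}$, and at most $\iota$ for $X=y$. Moreover $\Sigma^{\ell,g}\succeq\Sigma^{\ell,0}/2$ at all times.

*Proof.* For the control group, use Lemma E.2(a) and $\sum y_i\le2\log(K+1)$. Lemma E.2(c) transfers these bounds to $\mathsf S_h$, and from there to each group.

For the last claim, apply Lemma E.3 to the increments of $\Sigma^{\ell,g}-\Sigma^{\ell,0}$, in the norms $\|(\Sigma^{\ell,0})^{-1/2}Z(\Sigma^{\ell,0})^{-1/2}\|_F$. The increments are centered, have norm at most $\bar w^2$, and have total variance at most $2\bar w^2d\iota$. With $\eta=4\iota$ and $t=\iota$, the bound is $8\bar w^2d\iota^2+1/4\le1/2$. ∎

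By Markov's inequality, all observed rewards are bounded by a polynomial in $\varsigma HK/\delta$ w.h.p. Each value function is then a Lipschitz function of at most $Lm+1$ vectors and $L+1$ inverse square-root matrices, all polynomially bounded. So $V,\check V,\check V^2$ lie in a deterministic class $\mathcal F$ of $[0,2]$-valued functions whose $1/K$-cover has log-size at most $d^2\iota^3$.

**Lemma C.2.** W.h.p., for all indices, all pairs and all $f\in\mathcal F$,
$$|\hat r-r|\le\beta u/2,\qquad |\hat Pf-Pf|\le\beta u/2,\qquad \nu^p\le\hat\nu^p\le\nu^p+2\beta'u.$$
Consequently $\check V\le V^*$ everywhere.

*Proof.* The bound for $\hat P$ is Lemma E.2(b).

Suppose targets $Y_i$ have conditional $L^a$ norm at most $y_0$, where $a\in(1,2]$. Clip them at $t_0/u_i$, with $t_0=y_0K^{1/a-1/2}$. Hölder's inequality gives $y_0^a\sum u_i^a\le t_0^ad\iota$. In the norms $\|\cdot\|_{G^{-1}}$, the vectors $\phi_i[Y_i]_{t_0/u_i}$ therefore have total bias at most $t_0d\iota$ and total variance at most $t_0^2d\iota$. Their centered versions have norm at most $2t_0$. Lemma E.3 gives
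$$\Big\|\sum\phi_i\big([Y_i]_{t_0/u_i}-\mathbb E[Y_i\mid\text{past},x_i]\big)\Big\|_{G^{-1}}\le4t_0d\iota.$$

For rewards, take $a=p$ and $y_0=\varsigma$, and add the ridge bias $B$.

For moments, take $a=p_0$ and $y_0=2\varsigma^2$. Minkowski's inequality shows that the conditional mean of $Y_i$ is within $2\varsigma|(\hat r_i)_{[0,1]}-r_i|\le\varsigma\beta u_i$ of $\nu_i^p$. This adds at most $\varsigma\beta\sum u_i^2\le\varsigma\beta d\iota$. The ridge bias adds $W$. The total is at most $\beta'$.

Pessimism follows by backward induction. ∎

For a held-out group $(j,g)$ and a pair $x$, put
$$c_i=\phi(x)^\top(\Sigma^{j,g})^{-1}\phi_i/\sigma_i^2,\qquad \omega=\|\phi(x)\|_{(\Sigma^{j,g})^{-1}},\qquad \zeta_i[f]=f(s_i')-Pf(x_i).$$
Then $\sum c_i^2\sigma_i^2\le\omega^2$. The group's error in estimating $Tf(x)$ is
$$\sum c_i(\varepsilon_i+\zeta_i[V^*])+\sum c_i\zeta_i[f-V^*]\tag{4}$$
plus a ridge bias of size at most $\omega$.

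**The first sum in (4).** Call level $j$ *calibrated at $h$* if all its held-out samples at step $h$ satisfy $\nu_i\le\hat\nu_i$ and $\mathbb VV^*(x_i)\le2\sigma_i^2$, and each held-out group has $\sum y_i\le\iota$.

Condition on all labels, on all episodes of levels below $j$, and on the control episodes of level $j$. None of these depends on held-out data of level $j$, because the initial states are fixed. They determine all level-$j$ policies and weight functions. So the held-out episodes of level $j$ are conditionally independent.

Condition also on their pairs at step $h$. Calibration and the $c_i$ are now determined, and the noises are independent and centered.

Suppose the level is calibrated. The definition of $\sigma$ gives $(\nu_i/\sigma_i)^p\le(y_i/\iota)^{1-p/2}$. By Lemma E.2(d) and Hölder's inequality,
$$\mathbb E\Big|\sum c_i\varepsilon_i\Big|^p\le2\sum|c_i\sigma_i|^p(y_i/\iota)^{1-p/2}\le2\omega^p.$$
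Also $\mathbb E(\sum c_i\zeta_i[V^*])^2\le2\omega^2$. Hence the first sum has absolute value at most $16\omega$ with probability at least $3/4$. This holds for a majority of the groups, except with probability $e^{-m/8}$.

Let $\mathcal B_h$ be the set of states where this majority statement fails for some action, episode and calibrated level. A fixed state lies in $\mathcal B_h$ with probability at most $AKLe^{-m/8}$. Integrate against the measure of Lemma E.1 and apply Markov's inequality. W.h.p., no initial state lies in $\mathcal B_1$, and
$$P_h(\mathcal B_{h+1}\mid x)\le\xi:=1/(8HK)\qquad\text{for all }x,h.\tag{5}$$

**The second sum in (4).** Apply Lemma E.3 to $\sigma_i^{-2}\phi_i\zeta_i[f-V^*]$ in the $(\Sigma^{j,0})^{-1}$-norms, with $\eta=t=2d^2\iota^3$. By (3) the increments have norm at most $3/\Gamma$. Take a union bound over the cover of $\mathcal F$; by (3), the approximation error is at most $1$. W.h.p., for all $f\in\mathcal F$ and all times, the sum of these vectors has norm at most
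$$\eta\sum w_i^2\,\mathbb V(f-V^*)(x_i)/\sigma_i^2+2.$$
This is at most $3$ if
$$\mathbb V(f-V^*)(x_i)\le2\sigma_i^2/\Gamma\quad\text{for every sample used}.\tag{6}$$
In that case Lemma C.1 bounds the second sum in (4) by $5\omega$.

Since $22\omega\le b^j(x)$, we conclude:
$$\text{calibration, (6) and }s\notin\mathcal B_h\quad\Longrightarrow\quad|\hat T^jf-Tf|(s,a)\le b^j(s,a).\tag{7}$$

### C.2 Optimism and Monotonicity

**Lemma C.3.** On these events, for all $s\notin\mathcal B_h$ and all actions,
$$\min\{2,\ TV_{h+1}^\ell+C_\ell\bar b^\ell\}\le Q_h^\ell\le TV^\ell_{h+1}+C_\ell\bar b^\ell+2\min\{\bar b^{\ell-1},\beta u\}.\tag{8}$$
Moreover $V_h^*(s)\le V^\ell_{k,h}(s)$, and $V^\ell_{k,h}(s)\le V_{i,h}^j(s)$ whenever $j<\ell$ and $i\le k$.

*Proof.* Induct upward on $\ell$ and downward on $h$. Let $f=V^\ell_{k,h+1}$, $j<\ell$ and $i\le k$. Off $\mathcal B_{h+1}$, the induction hypothesis gives $\check V_i^j\le V^*\le f\le V_i^j$. By (5) and Lemma C.2,
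$$\max\{P(f-V^*)^2,\ P(V^*-\check V_i^j)^2\}\le2P(V_i^j-\check V_i^j)+6\xi\le2(D+b^j),\tag{9}$$
where $D$ and $b^j$ belong to level $j$ at time $i$. This proves (6).

Lemma C.2 also gives $|\hat v-\mathbb V\check V|\le2D$. Hence $\mathbb VV^*\le2\hat v+8(D+b^j)\le2\sigma^2$, so level $j$ is calibrated. Now (7), Lemma C.2 and $Tf\ge0$ give (8).

Since $Tf\ge Q_h^*-\xi$ and $\bar b^\ell\ge1/K$, the lower bound in (8) gives optimism. Finally, $\bar b^\ell_k\le\bar b_k^{\ell-1}\le\bar b_i^j$ and $C_\ell+3\le C_j$. Therefore
$$Q^\ell_{k,h}\le\min\{2,\ TV^j_{i,h+1}+2\xi+(C_\ell+2)\bar b_i^j\}\le\min\{2,\ TV^j_{i,h+1}+C_j\bar b_i^j\}\le Q^j_{i,h}.\qquad∎$$

### C.3 Regret Analysis

**Contraction across levels.** Fix $k$ and let $\pi=\pi_k^\ell$. Put $E_k^\ell=(V^\ell_{k,1}-V_1^\pi)(s_{k,1})$ and $E_k^0=1$. By optimism, $E^\ell_k$ bounds the regret of $\pi$.

For $\ell\ge2$, let $\tau$ be the first step along $\pi$ at which $TV^{\ell-1}_{h+1}+C_{\ell-1}\bar b^{\ell-1}\ge2$, or $H+1$ if there is none. For $\ell=1$, let $\tau=1$. We claim
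$$E_k^{\ell-1}+E_k^\ell\ge16\,\mathbb E_\pi\sum_{h<\tau}\bar b^{\ell-1}+\mathbb P_\pi(\tau\le H)-2H\xi.\tag{10}$$
This is trivial for $\ell=1$. For $\ell\ge2$, the left side is at least $(V_1^{\ell-1}-V_1^\pi)(s_{k,1})$. Telescope the lower bound in (8) up to $\tau$. At $\tau\le H$, the difference of values is at least $2-1$. Visits to the sets $\mathcal B_h$ cost at most $2H\xi$. This proves (10).

Telescoping the upper bound in (8) gives
$$E_k^\ell\le\mathbb E_\pi\Big[C_\ell\sum_hb^\ell+2\sum_{h<\tau}\bar b^{\ell-1}+\mathbf 1\{\tau\le H\}\,2\beta\sum_hu\Big]+2H\xi.$$
Use $2\beta\sum_hu\le\frac18+8H\beta^2\sum_hu^2$ and then (10):
$$E_k^\ell\le\tfrac18(E_k^{\ell-1}+E_k^\ell)+\mathbb E_\pi\sum_h(C_\ell b^\ell+8H\beta^2u^2)+3H\xi.$$
Multiply by $\alpha_\ell$ and sum over $k$ and $\ell$. Since $\alpha_\ell=2\alpha_{\ell-1}$ and $\alpha_1K\le1$, the terms $E$ on the right contribute at most $3/8$ of the left side, plus $1$. Lemma E.2(c), applied to the random labels, then gives
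$$\mathrm{Regret}(K)\lesssim m\Big(\max_\ell\mathsf S[b^\ell]+dH^2\beta^2\Big).\tag{11}$$

**Sum of bonuses.** Fix a level. By Cauchy–Schwarz and Lemma C.1, $\mathsf S_h[b]\lesssim\sqrt{d\,\mathsf S_h[\sigma^2]}+1$.

Let $N_h$ be the final value of $N$. The first term of $\sigma^2$ equals $\iota^{2/p-1}yN^{2/p}$. The second estimate in (9) needs only optimism, so it holds at every level and gives $\hat v\le2\mathbb VV^*+6(D+b)$. Hence
$$\mathsf S_h[\sigma^2]\lesssim N_h^{2/p}+\mathsf S_h[\mathbb VV^*]+\Gamma\,\mathsf S_h[D+b].$$

At the greedy action of every state, Lemma C.2 gives
$$(V_h-\check V_h)_+\le P(V_{h+1}-\check V_{h+1})_++C_\ell b+4\beta u.$$
Telescoping, and using $\mathsf S_h[u]\lesssim\sqrt{dK}$, we get $\mathsf S[D]\lesssim H\,\mathsf S[b]+H^2\beta\sqrt{dK}$. Substitute this and solve the resulting quadratic inequality:
$$\mathsf S[b]\lesssim\sqrt d\sum_hN_h^{1/p}+\sqrt{dH\,\mathsf S[\mathbb VV^*]}+\varsigma d^4H^2+\varsigma d^3H^{3/2}K^{\frac1{2p}}.\tag{12}$$

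Lemmas C.2 and E.2(c) give $N_h\lesssim\varsigma^p+\mathsf S_h[\nu^p]+\beta'\sqrt{dK}$. By Hölder's inequality,
$$\sum_hN_h^{1/p}\lesssim H^{1/q}\,\mathsf S[\nu^p]^{1/p}+\varsigma^2d^{5/2}HK^{\frac1{pp_0}}.$$
Lemma E.2(c), applied to the labels, gives
$$m\,\mathsf S[\nu^p]\lesssim K\mathcal M^*+H\varsigma^p,\qquad m\,\mathsf S[\mathbb VV^*]\lesssim K\mathcal V_0^*+H.$$
Insert these into (11) and (12). Since $m\lesssim\Lambda$, and both $2/p-1$ and $1/(2p)$ are at most $1/(pp_0)$, this proves the theorem with $\mathcal V_0^*$ in place of $\mathcal V^*$.

**Replacing $\mathcal V^*_0$ by $\mathcal V$.** Let $\mathrm{gap}_h=V_h^*(s_h)-Q_h^*(x_h)\ge0$. Along any trajectory,
$$\sum_h\big(V_{h+1}^*(s_{h+1})-PV_{h+1}^*(x_h)\big)=\sum_hr_h+\sum_h\mathrm{gap}_h-V_1^*(s_1).$$
The conditional mean of the remaining gaps is always at most $1$. So $\mathbb E(\sum\mathrm{gap}_h)^2\le2\,\mathbb E\sum\mathrm{gap}_h$. Taking variances gives $K\mathcal V_0^*\le2K\mathcal V+4\,\mathrm{Regret}(K)$. The last term is absorbed by AM–GM at a cost of $\tilde O(d\Lambda H)$. Rescaling by $\mathcal H$ completes the proof. ∎

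## D Proofs of the Lower Bounds

Let $r=\lceil q\rceil$, and let $t\ge2r$ be prime. For each polynomial of degree below $r$ over $\mathbb F_t$, take the indicator of its graph divided by $\sqrt t$. This gives $t^r$ unit vectors $v_j\in\mathbb R^{t^2}$ (DeVore, 2007). Distinct polynomials agree at fewer than $r$ points, so
$$0\le\langle v_j,v_{j'}\rangle\le\eta:=r/t\le1/2\qquad(j\ne j').$$

### D.1 Proof of Theorem 5.2

**Dynamics.** Choose a prime $t\in[d^{1/q},2d^{1/q}]$ and a power of two $N\in(d/8,d/4]$. Put $\varkappa=\lfloor d/(2t^2)\rfloor$. For large $d$, we have $N\le t^r$ and $\varkappa\ge d^{1-2/q}/16$.

The agent starts at the root of a binary tree with $N$ leaves, and each action selects a child. On selecting leaf $j$, it enters the state $(j,c)$, where the context $c\in[\varkappa]$ is uniform. There it plays $a\in\{\pm1\}$, receives a reward, and returns to the root. An episode contains at least $\lfloor H/\log_2d\rfloor$ complete passes.

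Give each of the $2N-2$ tree edges its own coordinate as a feature. In the remaining coordinates put
$$\phi((j,c),a)=(1,\ a\,e_c\otimes v_j)/\sqrt2.$$
This uses at most $d$ coordinates. The transitions are linear, and $\|w_h[f]\|^2\le2N\|f\|_\infty^2$.

**Rewards.** Independently for each pass, draw a uniform leaf $j^*$ and uniform signs $z\in\{\pm1\}^\varkappa$. They are fixed across episodes. The mean reward at that pass's reward step is
$$\Delta\big(1+a\,z_c\langle v_j,v_{j^*}\rangle\big),$$
and all other steps have reward zero. The mean is linear in $\phi$, with $\|\theta_h\|\le2\Delta\sqrt\varkappa$.

The reward is $\Delta$ plus at most one signed spike:

| Type | Probability | Magnitude | Informative when | Mean of its sign when informative |
|---|---|---|---|---|
| 1 | $\pi_1=(4\Delta)^q$ | $\Delta/\pi_1$ | $j=j^*$ | $az_c$ |
| 2 | $\pi_2=(4\eta\Delta)^q$ | $\eta\Delta/\pi_2$ | $j\ne j^*$ | $az_c\langle v_j,v_{j^*}\rangle/\eta$ |

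Uninformative spikes have fair signs. This gives the required mean. Each spike type has $L^p$ norm $1/4$. Choose $\Delta$ so that
$$K(4\Delta)^q(8+r^q)/d=\sqrt\varkappa/32.$$
Then $\Delta\ge c_\epsilon d^{\mathsf e}K^{-1/q}$. For large $K$ the probabilities are valid, $\mathbb E|R|^p\le1$, and $\|\theta_h\|\le1$.

**Indistinguishability.** Fix one pass. In the *null experiment*, all spikes of this pass have fair signs, and the other passes are unchanged. The null run is independent of $j^*$.

In the true experiment, $z_c$ is independent of the history until the first informative spike in context $c$. That spike therefore also has a fair sign. So the two runs can be coupled to agree until two informative spikes share a context.

In the null run, the expected number of informative spikes is at most $K(\pi_1/N+\pi_2)\le\sqrt\varkappa/32$. It exceeds $\sqrt\varkappa/4$ with probability at most $1/8$.

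The leaf is chosen before the context is drawn, and spike probabilities depend on neither the context nor the action. Thus successive informative spikes have independent uniform contexts. The first $\lfloor\sqrt\varkappa/4\rfloor$ of them contain a repeat with probability at most $1/32$.

In each episode, the true run therefore selects $j^*$ with probability at most $1/N+1/8+1/32\le1/2$. Any other leaf loses at least $\Delta(1-\eta)\ge\Delta/2$. Summing over episodes and passes, the average regret is at least $\lfloor H/\log_2d\rfloor K\Delta/4$. Some instance has at least this regret. ∎

### D.2 Proof of Theorem 6.3

Choose a prime $t\in[\sqrt{d-1}/2,\sqrt{d-1}]$. Present $N=t^r$ initial states cyclically, and note that $1/N\le\eta^q$. Let $g=K^{-a'}$, where $a/(q-1)<a'<1/q$.

In state $j$, the safe action has feature $(0,1)$, deterministic reward $g/2$, and $\nu=0$. The risky action has feature $(v_j,0)$ and $\nu=2$. In the null instance it pays zero. In alternative $j^*$, it pays $\mu^{1-q}$ with probability $\mu^q$ and zero otherwise, where $\mu=g\langle v_j,v_{j^*}\rangle$. Its mean is $\mu$ and its $L^p$ norm is at most $1$.

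Let $n$ be the expected number of risky pulls in the null instance. Suppose $n\le(g\eta)^{-q}/8$, which is $o(K)$. For uniform $j^*$, the null and alternative runs can be coupled to differ with probability at most $ng^q(1/N+\eta^q)\le1/4$. So for large $K$, with probability at least $1/2$, the alternative run makes fewer than $K/(4N)$ risky pulls. Its regret is then at least $gK/(8N)$. This grows faster than $K^{1/p}$ and contradicts the assumed bound.

Hence $n>(g\eta)^{-q}/8$ for large $K$. The null regret $gn/2$ then grows faster than $K^a$. In the null instance $K\,\mathbb E\mathcal M^*=2^pn$, so the assumed bound gives $gn/4\le2D_0n^{1/p}$. Therefore
$$D_0\ge gn^{1/q}/8\ge1/(24\eta)\ge c_\epsilon\sqrt d.\qquad∎$$

## E Auxiliary Lemmas

**Lemma E.1.** In a linear MDP, for each $h$ some measure of mass at most $d$ dominates every $P_h(\cdot|x)$.

*Proof.* Use a barycentric spanner (Awerbuch and Kleinberg, 2008). From the closure of the feature set, choose a basis of its span with maximal absolute determinant. By Cramer's rule, every feature has coefficients in $[-1,1]$. Each basis vector $v$ defines a probability measure $\langle v,\mu_h\rangle$, as a limit of such measures. Take their sum. ∎

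**Lemma E.2 (standard facts).**

(a) (Abbasi-Yadkori et al., 2011, Lemma 11.) If $\|x_i\|\le X$ and $G_i=\lambda I+\sum_{j<i}x_jx_j^\top$, then
$$\sum_{i\le K}\min\{1,\|x_i\|^2_{G_i^{-1}}\}\le2d\log\big(1+KX^2/(d\lambda)\big).$$

(b) (Jin et al., 2020, Lemma D.4.) Let $\mathcal F$ be a fixed class bounded by $2$, whose $1/K$-cover in the supremum norm has log-size $D$. For up to $K$ adaptively collected samples, let $G=I+\sum\phi_i\phi_i^\top$. With probability at least $1-\delta$, at all times and for all $f\in\mathcal F$,
$$\Big\|G^{-1}\sum\phi_if(s_i')-w_h[f]\Big\|_G=O\big(\sqrt{d\log(2K/\delta)+D}\big).$$

(c) (A consequence of Freedman, 1975.) For adapted $X_i\in[0,X]$, with probability at least $1-\delta$, each of $\sum X_i$ and $\sum\mathbb E[X_i\mid\mathcal F_{i-1}]$ is at most twice the other plus $O(X\log(2/\delta))$.

(d) (von Bahr and Esseen, 1965.) For independent centered $X_i$ and $p\in[1,2]$, $\mathbb E|\sum X_i|^p\le2\sum\mathbb E|X_i|^p$.

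**Lemma E.3.** Let $\|\cdot\|_i$ be predictable, nonincreasing Hilbert norms. Let $z_i$ be martingale differences with $\|z_i\|_i\le1/\eta$. With probability at least $1-2e^{-t}$, for all $k$,
$$\Big\|\sum_{i<k}z_i\Big\|_k\le\eta\sum_{i<k}\mathbb E[\|z_i\|_i^2\mid\mathcal F_{i-1}]+t/\eta.$$

*Proof.* We follow Pinelis (1994). The function $\varphi(s)=\cosh\|x+sz\|$ satisfies $\varphi''\le\|z\|^2\varphi$. For centered $z$ with $\|z\|\le1$, Taylor's formula then gives $\mathbb E\cosh\|x+z\|\le(1+\mathbb E\|z\|^2)\cosh\|x\|$. Since the norms do not increase,
$$\cosh\Big(\eta\Big\|\sum_{i<k}z_i\Big\|_k\Big)\exp\Big(-\eta^2\sum_{i<k}\mathbb E[\|z_i\|_i^2\mid\mathcal F_{i-1}]\Big)$$
is a supermartingale. Apply Ville's inequality and $\cosh x\ge e^x/2$. ∎
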